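# Stable Targets, Noisy Gradients: The Best Safe Target for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Matching (StableVM) averages the flow matching target over a batch of references. Each target then has no more variance than in conditional flow matching (CFM). An optimizer, however, receives a sum of gradients whose targets share those references. We ask whether this sum is less noisy, and which targets can guarantee that it is never noisier.

With equal data and equally many network evaluations, StableVM can nearly double the gradient variance, with or without its memory bank. Noising each reference exactly once lowers the worst-case factor to $4/3$. Both factors are sharp even at the global optimum. More generally, every target that ignores the other noisy inputs in its batch either equals the CFM target or is sometimes worse.

Targets that use the other inputs can avoid this. Among those never worse than CFM in convex order there is a best one, given by a ratio of permanents. We find its large-batch gradient variance and attain that limit with a near-linear-time algorithm.

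## 1 INTRODUCTION

Flow matching (Lipman et al., 2022) learns a velocity field by regression on noisy targets. Stable Target Field (STF; Xu et al., 2023) and StableVM (Yang et al., 2026) reduce the noise by averaging over reference samples. For class-conditional training, StableVM stores its references in a first-in, first-out (FIFO) bank.

The guarantees for these methods concern one target at a time. Yet a reference contributes to many targets, and a reference in the bank contributes to many iterations. The errors are therefore correlated, and small individual errors need not have a small sum.

This paper asks: **can a batch serve as its own reference set without ever making its gradient noisier, and what is the best way to do so?** We call a method with this guarantee *safe*. The results are as follows.

- **Sharp worst cases.** StableVM multiplies the gradient variance by up to $2-1/n$, and STF by up to $4/3$ (Theorem 1).
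- **Two obstructions.** Among targets computed from one noisy input and the references, only CFM is safe. Any unbiased target that asymptotically removes all avoidable noise at the optimum loses a factor $4/3$ elsewhere (Theorem 2).
- **The best safe target.** Averaging over all matchings of inputs to references is optimal in convex order, at every batch size and for every data distribution and model (Theorem 3). Random swaps attain the same large-batch variance (Theorem 4).

## 2 PRELIMINARIES

**Interpolants.** Let $\alpha,\sigma\in C^1[0,1]$ be positive on $(0,1)$, and let the data law $q$ on $\mathbb R^d$ have finite second moment. Draw $X\sim q$, $t\sim\nu$ and $\varepsilon\sim\mathcal N(0,I)$ independently. The network input is $Y=(t,x_t)$, where $x_t=\alpha_tX+\sigma_t\varepsilon$. The law $\nu$ on $(0,1)$ is arbitrary, and a point mass describes a batch conditioned on a shared time.

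Write $p(y\mid x)>0$ for the conditional density with respect to $dy=\nu(dt)\,dx_t$. The conditional and true velocities are

$$v(y\mid x)=\frac{\sigma_t'}{\sigma_t}(x_t-\alpha_tx)+\alpha_t'x,\qquad v(y)=\mathbb E[v(Y\mid X)\mid Y=y].$$

All examples use the linear interpolant $\alpha_t=1-t$, $\sigma_t=t$.

**Gradient Noise.** Freeze the network and choose a direction in parameter space. Let $u(y)\in\mathbb R^d$ be the output and $J(y)\in\mathbb R^d$ its directional derivative, with any loss weight absorbed into $J$. Every pair $(u,J)$ occurs, through the model $u+\theta J$. Inputs $Y_i$ and targets $T_i$ give the gradient and its normalized variance

$$G=\frac1n\sum_{i=1}^n\langle J(Y_i),u(Y_i)-T_i\rangle,\qquad \Gamma=n\operatorname{Var}G. \tag{1}$$

A bound on $\Gamma$ in every direction is a bound on the whole covariance matrix.

Put $g(x,y)=\langle J(y),u(y)-v(y\mid x)\rangle$, assumed square integrable, and $\bar g(x)=\mathbb E[g(X,Y)\mid X=x]$. Define

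$$\Gamma_{\rm CFM}=\operatorname{Var}g(X,Y),\qquad \Gamma_{\rm data}=\operatorname{Var}\bar g(X).$$

The second quantity is the part of the noise caused by sampling the data.

**Multi-Reference Targets.** Let $X_1,\dots,X_n\sim q$ be independent, and let $\mathcal B$ be their unordered multiset. Both methods assign to an input $y$ the target

$$\sum_jw_j(y)\,v(y\mid X_j),\qquad w_j(y)=\frac{p(y\mid X_j)}{\sum_kp(y\mid X_k)}. \tag{2}$$

StableVM draws its inputs independently from $\frac1n\sum_jp(\cdot\mid X_j)$. STF draws $Y_i\sim p(\cdot\mid X_i)$. The pair $(\mathcal B,Y_1)$ has the same law in both cases, so no statement about a single target distinguishes them.

We give every method the same budget: $n$ fresh samples and $n$ network evaluations. Two questions then arise. 1) How much noisier than CFM can the shared targets (2) make the gradient? 2) What is the best target that never makes it noisier?

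## 3 FROM TARGET VARIANCE TO GRADIENT VARIANCE

### 3.1 SHARED REFERENCES: THE EXACT WORST CASE

With $Y_1\sim p(\cdot\mid X_1)$, let $\hat g=\sum_jw_j(Y_1)g(X_j,Y_1)$ be the gradient of a single term.

**Proposition 1.** *(a) The gradient noise is*

$$\Gamma_{\rm StableVM}=\operatorname{Var}\hat g+\left(1-\tfrac1n\right)\Gamma_{\rm data},\qquad \Gamma_{\rm STF}=\mathbb E\operatorname{Var}(\hat g\mid X_{1:n})+\Gamma_{\rm data}.$$

*(b) Let a FIFO bank of capacity $n$ receive $M$ fresh samples and supply $M$ StableVM inputs per step, where $M$ divides $n$. At frozen parameters, $SM$ times the variance of the average gradient over $S$ steps tends to $\Gamma_{\rm StableVM}$ as $S\to\infty$.*

*(c) As $n\to\infty$, $\hat g\to\mathbb E[g(X_1,Y_1)\mid Y_1]$ in $L^2$.*

**Theorem 1.** *For every data distribution, model and $n$,*

$$\Gamma_{\rm StableVM}\le\left(2-\tfrac1n\right)\Gamma_{\rm CFM},\qquad \Gamma_{\rm STF}\le\tfrac43\,\Gamma_{\rm CFM}.$$

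*The first constant is best possible for each $n$. The second is the best constant valid for all $n$ and $d$. Both remain sharp at any fixed time of the linear interpolant, with $u=v$.*

Appendices A.1 and A.2 contain the proofs. One SGD step from the optimum of $v+\theta J$ has expected excess loss proportional to $\Gamma$, so these factors also occur as ratios of losses.

### 3.2 TWO OBSTRUCTIONS TO SAFE VARIANCE REDUCTION

A *target rule* receives an ordinary CFM batch $(X_i,Y_i)_{i\le n}$ and returns targets $T_{1:n}$. It may use independent randomness $\omega$, but it knows neither $q$ nor the model. Its targets must have finite second moments for each fixed value of $X_{1:n}$.

We test the following properties on all finitely supported $q$ and all bounded measurable $u,J$. A rule is:

- *unbiased* if $\mathbb EG=\mathbb EG_{\rm CFM}$;
- *variance-safe* if it is unbiased and $\Gamma\le\Gamma_{\rm CFM}$;
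- *convex-safe* if $\mathbb E\phi(G)\le\mathbb E\phi(G_{\rm CFM})$ for every convex $\phi$.

Each property implies the preceding one.

A rule is *local* if $T_i$ is a function of $(Y_i,X_{1:n},\omega)$. STF is local, as is any shrinkage of it toward CFM and any truncation to nearby references.

A sequence of unbiased rules is *efficient* if $\Gamma\to\Gamma_{\rm data}$ as $n\to\infty$ whenever $u=v$. For bounded $J$, no unbiased rule goes below $\Gamma_{\rm data}$ (Appendix A.3). STF is efficient by Proposition 1.

**Theorem 2.** *(a) A local variance-safe rule satisfies $T_i=v(Y_i\mid X_i)$ almost surely.*

*(b) Fix a time of the linear interpolant and let $d=1$. There are a Gaussian $q$, a linear $u$ and a constant $J$ for which every efficient sequence of rules has $\Gamma\to\frac43\Gamma_{\rm CFM}$.*

See Appendix A.4. By part (b), no efficient rule improves on the constant of STF. By part (a), a safe improvement on CFM must use the other noisy inputs.

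### 3.3 PERMANENT VELOCITY MATCHING: THE BEST SAFE TARGET

The other inputs are informative because each reference produced exactly one of them. Let $K_{ij}=p(Y_i\mid X_j)$, and let $K^{(ij)}$ be $K$ without row $i$ and column $j$. **Permanent Velocity Matching (PermVM)** uses

$$T_i^*=\sum_j\frac{K_{ij}\operatorname{per}K^{(ij)}}{\operatorname{per}K}\,v(Y_i\mid X_j). \tag{3}$$

These weights are doubly stochastic, so each reference has total weight one, as in CFM. Write $G^*$ and $\Gamma_n^*$ for the resulting quantities in (1).

**Theorem 3.** *PermVM is convex-safe. Moreover, let $G$ come from any convex-safe rule. For every $n$, every data distribution, every model for which $G$ is integrable, and every convex $\phi$,*

$$\mathbb E\phi(G^*)\le\mathbb E\phi(G).$$

*Up to null sets, no other convex-safe rule has this property.*

For models linear in their parameters, the comparison extends to the entire training run.

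**Corollary 1.** *Let $v_\theta$ be affine in $\theta$. Train it from a fixed starting point by SGD on independent batches, with any deterministic step sizes, momentum, weight decay and iterate averaging. At every iteration, PermVM has expected population loss at most that of any convex-safe rule, including CFM.*

Both are proved in Appendix A.5.

### 3.4 RANDOM SWAPS: REACHING THE LIMIT WITHOUT PERMANENTS

Permanents are expensive to compute. However, the true pairing of inputs with references is already an exact sample from the posterior over matchings. A Markov chain started there needs no burn-in.

---

**Algorithm 1** Swap Velocity Matching (SwapVM)

**Require:** a CFM batch with $n\ge2$, and a number of proposals $N\ge1$.

1. Set $\pi_0$ to the identity permutation.
2. **For** $k=1,\dots,N$, with $\pi=\pi_{k-1}$:
   - Choose a uniform pair $i\ne j$.
   - Set $A=K_{i\pi(i)}K_{j\pi(j)}$ and $B=K_{i\pi(j)}K_{j\pi(i)}$.
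   - Exchange $\pi(i)$ and $\pi(j)$ with probability $B/(A+B)$. Call the result $\pi_k$.
3. **Return** $T_i=\frac1N\sum_{k=0}^{N-1}v(Y_i\mid X_{\pi_k(i)})$.

---

Entries of $K$ are computed on demand, and a running sum needs updating only when its assignment changes. The cost is $O((n+N)d)$, compared with $O(n^2d)$ for (2).

Let $\mathcal A$ be the $L^2$ closure of the functions $a(X)+b(Y)$ with $a,b$ square integrable. Let $g_{\rm add}$ be the orthogonal projection of $g$ onto $\mathcal A$, and put $\Gamma_{\rm add}=\operatorname{Var}g_{\rm add}$.

**Theorem 4.** *Fix any data distribution and model.*

*(a) If $J$ is bounded, every variance-safe rule has $\Gamma\ge\Gamma_{\rm add}$ at every $n$.*

*(b) The sequence $\Gamma_n^*$ is nonincreasing and converges to $\Gamma_{\rm add}$.*

*(c) SwapVM is convex-safe for every $N$. Its gradient noise converges to $\Gamma_{\rm add}$ whenever $n\to\infty$ and $N/n\to\infty$.*

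The proof is in Appendix A.6. Thus both rules are asymptotically optimal even in the larger class of variance-safe rules.

**The Price of Safety.** Let $\rho$ be the maximal correlation of $X$ and $Y$, that is, the supremum of $\|\mathbb E[a(X)\mid Y]\|_2$ over centered $a$ of unit variance. At a fixed time, let $\mathcal V(t)=\mathbb E\|T_1-v(Y_1)\|^2$ be the single-target variance studied by Yang et al.

**Proposition 2.** *(a) At $u=v$, we have $(1-\rho^2)\Gamma_{\rm add}\le\Gamma_{\rm data}$.*

*(b) For atomless $q$ and the linear interpolant,*

$$\int_0^1\frac{1-t}{t}\big(\mathcal V_{\rm CFM}(t)-\mathcal V(t)\big)\,dt=\begin{cases}\log n&\text{for StableVM},\\[2pt] \frac1n\log n!\;>\;\log n-1&\text{for PermVM}.\end{cases}$$

See Appendix A.7. For standard Gaussian data in any dimension and $t\ge0.7$, we have $\rho^2\le9/58$, so part (a) bounds the asymptotic price at the optimum by a factor $1.19$. By part (b), at $n=256$ PermVM retains 82% of StableVM's integrated reduction in target variance.

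## 4 EXACTLY SOLVABLE EXAMPLES

The values in this section are computed analytically. No networks were trained.

### 4.1 LARGE BATCHES

Take one-dimensional centered Gaussian data at a fixed time. Let $\tilde X,\tilde Y$ be the standardized data point and noisy point, and suppose that their correlation satisfies $\rho^2=1/3$. The model has a slope and a bias.

Table 1: Limit of $\Gamma/\Gamma_{\rm CFM}$ as $n\to\infty$. Lower is better.

| Direction and state | $g$, up to scale | StableVM | STF | PermVM, SwapVM |
|---|---|---|---|---|
| Slope, at the optimum | $\tilde Y(\tilde X-\rho\tilde Y)$ | $4/9$ | $4/9$ | $1/2$ |
| Bias, at the optimum | $\tilde X-\rho\tilde Y$ | $2/3$ | $2/3$ | $1$ |
| Bias, with a wrong slope | $\tilde X+\rho\tilde Y$ | $14/9$ | $4/3$ | $1$ |

The entries follow from Proposition 1 and Theorem 4. In the first row, Hermite orthogonality reduces the projection to the span of $\tilde X^2-1$ and $\tilde Y^2-1$.

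### 4.2 HIGH DIMENSION

Now fix $n$ and $t$. Take $q=\mathcal N(0,I_d)$, $u=v$ and $J=e_1$, and let $d\to\infty$. For the input generated from $X_1$, the quantity $\|x_t-\alpha_tX_j\|^2/d$ tends to $\sigma_t^2$ if $j=1$ and to $\sigma_t^2+2\alpha_t^2$ otherwise. Hence $w_1\to1$. Since $g$ involves only first coordinates, $\hat g\to g(X_1,Y_1)$ in $L^2$. Proposition 1 gives

$$\frac{\Gamma_{\rm StableVM}}{\Gamma_{\rm CFM}}\longrightarrow1+\left(1-\frac1n\right)\frac{\sigma_t^2}{\alpha_t^2+\sigma_t^2}.$$

This is about $1.84$ at $n=256$ and $t=0.7$, a bank size and split point used by Yang et al. It does not contradict their reported gains: by Proposition 1, any increase is small in directions where $\Gamma_{\rm data}\ll\Gamma_{\rm CFM}$.

## 5 RELATED WORKS

**Variance-Reduced Training Targets.** Xu et al. (2023), Bertrand et al. (2025) and Yang et al. (2026) bound the variance of one multi-reference target. The present results concern the joint law of a batch of targets. Minibatch optimal transport (Pooladian et al., 2023) also uses matchings, but it changes the path and the learned velocity. PermVM changes neither.

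**Multiple Importance Sampling.** The weights (2) are the balance heuristic of Veach and Guibas (1995). Elvira et al. (2019) compare sampling proposals with and without replacement, and Medina-Aguayo and Everitt (2019) study random proposals. The operator inequality behind the upper bound $4/3$, namely $\|I-PQ\|\le2/\sqrt3$ for orthogonal projections, is known. Its role in training, its attainment at the optimum and its necessity for all efficient targets appear to be new.

**Unknown Matchings.** Targets (2) and (3) correspond to the simple and permutation-invariant oracles of compound decision theory (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024).

The closest result to Theorem 4 is by Harchaoui, Liu and Pal (2020). They interpret the permanent average as a conditional expectation and derive its additive first-order term. Their theorem covers independent samples and assumes a square-integrable density ratio and a spectral gap. For the paired samples used here, Theorem 4 removes both assumptions and adds monotonicity, a fast algorithm and a matching lower bound.

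**Classical Tools.** The proofs use the completeness argument of Halmos (1946), Rao–Blackwellization, Barker's acceptance rule and martingale approximation for Markov chains. The treatment of swaps follows the idea of collision invariants in kinetic theory.

## 6 CONCLUSION

Lowering the variance of every target can raise the variance of the gradient, by a factor approaching $2$ for StableVM and $4/3$ for STF. No local repair removes this risk. Averaging over matchings removes it and is the best convex-safe choice.

The optimality statements concern rules that keep the CFM inputs and do not consult the network. Among rules that are only variance-safe, we prove asymptotic optimality rather than optimality at each $n$. The limits hold for a fixed distribution and can be slow in high dimension.

## REFERENCES

- S. Artstein, K. Ball, F. Barthe, A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.
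- Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching: generalization does not arise from target stochasticity. *NeurIPS*, 2025.
- V. Elvira, L. Martino, D. Luengo, M. Bugallo. Generalized multiple importance sampling. *Statistical Science*, 2019.
- E. Greenshtein, Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes*, 2009.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- Z. Harchaoui, L. Liu, S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963, 2020.
- Y. Lipman et al. Flow matching for generative modeling. arXiv:2210.02747, 2022.
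- F. Medina-Aguayo, R. Everitt. Revisiting the balance heuristic for estimating normalising constants. arXiv:1908.06514, 2019.
- A.-A. Pooladian et al. Multisample flow matching. *ICML*, 2023.
- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Y. Xu, S. Tong, T. Jaakkola. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.
- D. Yang et al. Stable Velocity: a variance perspective on flow matching. arXiv:2602.05435, 2026. Earlier title: *Fast to Train, Fast to Sample: Stable Velocity for Flow Matching*.

## A PROOFS

### A.1 NOISE FORMULAS (PROPOSITION 1)

Given $\mathcal B$, the order of the references is uniform. Bayes' rule therefore gives

$$\hat g=\mathbb E[g(X_1,Y_1)\mid\mathcal B,Y_1]. \tag{4}$$

Cancelling the denominator of $w_j$ also gives

$$\sum_i\int\Big(\sum_jw_j(y)g(X_j,y)\Big)p(y\mid X_i)\,dy=\sum_j\bar g(X_j). \tag{5}$$

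(a) By (5), both methods have $\mathbb E[G\mid X_{1:n}]=\frac1n\sum_j\bar g(X_j)$, which contributes $\Gamma_{\rm data}$ to $\Gamma$. Their terms are independent given $X_{1:n}$. For STF, each term has expected conditional variance $\mathbb E\operatorname{Var}(\hat g\mid X_{1:n})$. For StableVM, each term has the law of $\hat g$ and conditional mean $\frac1n\sum_j\bar g(X_j)$. Its expected conditional variance is thus $\operatorname{Var}\hat g-\Gamma_{\rm data}/n$.

(b) Condition the sum of all $SM$ terms on the data stream. Its expected conditional variance is $SM(\operatorname{Var}\hat g-\Gamma_{\rm data}/n)$. In its conditional mean, $\bar g(X_j)$ has coefficient $M/n$ times the number of steps at which the bank contains $X_j$. This coefficient lies in $[0,1]$, and equals $1$ except possibly for the first and last $n$ samples. So the conditional mean has variance $(SM+O(n))\Gamma_{\rm data}$.

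(c) Condition on $(X_1,Y_1)$ and apply the strong law to the numerator and denominator of $\hat g$. This gives almost sure convergence. By (4), the squares $\hat g^2$ are uniformly integrable. ∎

### A.2 THE SHARP CONSTANTS (THEOREM 1)

**Upper bounds.** Both $\operatorname{Var}\hat g$ and $\Gamma_{\rm data}$ are at most $\Gamma_{\rm CFM}$, which proves the first bound.

For the second, put $f=g(X_1,Y_1)-\mathbb Eg$, $a=\mathbb E[f\mid\mathcal B,Y_1]$ and $b=f-a$. Then $a\perp b$. Let $a_1,b_1$ be their conditional expectations given $X_{1:n}$, and put $a_2=a-a_1$, $b_2=b-b_1$. Proposition 1 says that $\Gamma_{\rm STF}=\|a_1+b_1\|^2+\|a_2\|^2$. Using $\langle a_1,b_1\rangle+\langle a_2,b_2\rangle=0$, we obtain

$$\tfrac43\|f\|^2-\Gamma_{\rm STF}=\tfrac13\|a_1-b_1\|^2+\tfrac13\|a_2+2b_2\|^2\ge0.$$

**A hidden sign.** Fix $t$ and let $X=(X',\delta S)$, where $S$ is an independent uniform sign. Let $Y'$ be the first block of $x_t$. For a bounded function $h$, take $u=v$ and $J=(t/\delta)h(Y')e_d$. Then $g=h(Y')(S-\mathbb E[S\mid Y])$.

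As $\delta\to0$, bounded convergence gives the $L^2$ limits

$$g(X_1,Y_1)\to h(Y_1')S_1,\qquad \hat g\to h(Y_1')\sum_jw_jS_j. \tag{6}$$

Here $w_j$ denotes the weight of $X_j'$ at $Y_1'$, computed from the first blocks alone. The formulas of Proposition 1 are continuous under these limits, so it suffices to work with the right sides of (6).

The weights are independent of the signs. They are also the posterior probabilities of the source of $Y_1'$, so $\mathbb Ew_1=\mathbb E\sum_jw_j^2$. Therefore

$$\mathbb E\Big(\sum_{j\ge2}w_jS_j\Big)^2=\mathbb E\,w_1(1-w_1). \tag{7}$$

**The factor $2-1/n$.** Take $h=1$ and $X'\sim\mathcal N(0,L^2)$, and let $L\to\infty$ with $n$ fixed. Then $w_1\to1$ in probability. Each of $\Gamma_{\rm CFM}$, $\Gamma_{\rm data}$ and $\operatorname{Var}\hat g$ tends to $1$.

**The factor $4/3$.** Choose $z$ with $\mathbb P(\mathcal N(0,1)>z)=1/3$. For $m\to\infty$, set

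$$r=\sqrt{2\log m},\qquad L=r-z,\qquad n=\lfloor m/\log m\rfloor.$$

Let $X'=(\sigma_t/\alpha_t)Le_I$, with $I$ uniform on $\{1,\dots,m\}$. Then $R=Y_1'/\sigma_t=Le_{I_1}+\varepsilon$ and $w_j\propto\exp(LR_{I_j})$. Take $h=1+\mathbf 1\{\max_kR_k>r\}$.

The event $E=\{\varepsilon_{I_1}>z\}$ has probability $1/3$ and is independent of $X_{1:n}$. Since $m\,\mathbb P(\mathcal N(0,1)>r)\to0$, we have $h-(1+\mathbf 1_E)\to0$ in probability.

We claim that $w_1-\mathbf 1_E\to0$ in probability as well. Because $n=o(m)$, with probability tending to one the indices $I_2,\dots,I_n$ avoid $I_1$ and take at least $n/2$ values. Condition on such indices and fix $\eta>0$.

- If $\varepsilon_{I_1}>z+\eta$, the first unnormalized weight exceeds $e^{L(r+\eta)}$. The sum of the others has mean at most $me^{L^2/2}=e^{Lr+z^2/2}$. Markov's inequality gives $w_1\to1$.
- If $\varepsilon_{I_1}<z-\eta$, then $R_{I_1}<r-\eta$. Since $n\,\mathbb P(\mathcal N(0,1)>r-\eta/2)\to\infty$, some $R_{I_j}$ exceeds $r-\eta/2$ with probability tending to one. Then $w_1\le e^{-L\eta/2}$.

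Letting $\eta\to0$ proves the claim. By (7), the two right sides of (6) are, up to $o(1)$ in $L^2$, equal to $(1+\mathbf 1_E)S_1$ and $2\cdot\mathbf 1_ES_1$. Hence

$$\Gamma_{\rm CFM}\to2,\qquad \Gamma_{\rm STF}\to4\cdot\tfrac13\cdot\tfrac23+\left(\tfrac43\right)^2=\tfrac83.\qquad∎$$

### A.3 WHAT SAFETY FORCES

Given a rule, shuffle the pairs uniformly, apply the rule, and undo the shuffle. This preserves locality and the law of the multiset of triples $(X_i,Y_i,T_i)$. We therefore assume that rules have been symmetrized in this way. If the symmetrized rule equals CFM or PermVM almost surely, so does the original, because the identity shuffle has positive probability.

Write $\mathbb E_x$ for expectation given $X_{1:n}=x$. For bounded $J$ and bounded real $b$, set

$$D_i=T_i-v(Y_i\mid X_i),\qquad W_J=\sum_i\langle J(Y_i),D_i\rangle,\qquad U_b=\sum_ib(Y_i).$$

Then $nG=nG_{\rm CFM}-W_J$.

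The inputs are almost surely distinct. Consequently, **if $W_J=0$ almost surely for every bounded $J$, then every $D_i=0$ almost surely.** To see this, take $J=\mathbf 1_Ae_k$ with $A$ in a countable base of open sets.

**Lemma 1.** *For every $x$ and all bounded $J,b$:*

*(a) an unbiased rule has $\mathbb E_xW_J=0$;*

*(b) a variance-safe rule has $\mathbb E_x[W_JU_b]=0$;*

*(c) a convex-safe rule has $\mathbb E_x[W_Je^{U_b}]=0$.*

*Proof.* We first prove the identities averaged over a finitely supported $q$. For (a), this is the definition.

For (b) and (c), the identities are linear in $J$. Writing $J=(J+ce_1)-ce_1$ with $c$ large, we may assume $\|J(y)\|\ge1$ everywhere. For $s\ne0$, choose $u=bJ/(s\|J\|^2)$, and put $V=\sum_i\langle J(Y_i),v(Y_i\mid X_i)\rangle$. Then

$$snG_{\rm CFM}=U_b-sV,\qquad snG=U_b-s(V+W_J).$$

In case (b), let $\phi(z)=z^2$. In case (c), let $\phi$ be a convex $C^2$ function with bounded second derivative that equals $e^z$ on an open interval containing the range of $U_b$. Safety gives

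$$\mathbb E\phi\big(U_b-s(V+W_J)\big)\le\mathbb E\phi(U_b-sV)$$

for both signs of $s$, with equality at $s=0$. Since $V,W_J\in L^2$, we may differentiate at zero. This gives $\mathbb E[\phi'(U_b)W_J]=0$.

It remains to remove the average. Each conditional expectation in the lemma is a symmetric function $F(x)$ with zero mean under every finitely supported $q$. Taking $q\propto\sum_js_j\delta_{x_j}$ shows that the polynomial

$$\sum_{j_1,\dots,j_n}s_{j_1}\cdots s_{j_n}F(x_{j_1},\dots,x_{j_n})$$

vanishes for all positive $s_j$. Its coefficient of $s_1\cdots s_n$ is $n!\,F(x)$, so $F(x)=0$. ∎

In particular, for any $q$, bounded $J$ and square-integrable $G$, an unbiased rule satisfies

$$\Gamma=\Gamma_{\rm data}+n\,\mathbb E\Big(G-\frac1n\sum_i\bar g(X_i)\Big)^2. \tag{8}$$

### A.4 THE OBSTRUCTIONS (THEOREM 2)

(a) Fix $x$ and a bounded $J$. Put $c_j=\mathbb E_x\langle J(Y_j),D_j\rangle$ and $\bar b(x_k)=\mathbb E_xb(Y_k)$. By locality, $(Y_j,D_j)$ is independent of the other inputs given $x$. Lemma 1 gives $\sum_jc_j=0$ and

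$$0=\mathbb E_x[W_JU_b]=\mathbb E_xW_{bJ}+\sum_{j\ne k}c_j\bar b(x_k)=-\sum_kc_k\bar b(x_k).$$

As $b$ is arbitrary, $\sum_kc_kp(\cdot\mid x_k)=0$. Distinct translates of a Gaussian are linearly independent, and symmetry gives $c_j=c_k$ when $x_j=x_k$. Hence every $c_j=0$.

As $J$ is arbitrary, $\mathbb E_x[D_j\mid Y_j]=0$. Locality upgrades this to $\mathbb E_x[D_j\mid Y_{1:n}]=0$. Thus $W_J$ is orthogonal to $G_{\rm CFM}$, and

$$\Gamma=\Gamma_{\rm CFM}+\mathbb EW_J^2/n.$$

Safety forces $W_J=0$ under every finitely supported $q$, and hence given every $x$. So every $D_i=0$.

(b) Take $q=\mathcal N(0,\sigma_t^2/(2\alpha_t^2))$, so that $\rho^2=1/3$, and use the notation of Section 4.1. Scale the constant $J$ so that $g=\tilde X-\rho\tilde Y$ at $u=v$. There $\bar g=\frac23\tilde X$. Efficiency and (8) give, in $L^2$,

$$\sqrt n\,G=n^{-1/2}\sum_i\tfrac23\tilde X_i+o(1).$$

Now take $u=v+2\rho\tilde Y/J$. The targets are unchanged, so $G$ increases by $\frac1n\sum_i2\rho\tilde Y_i$. Therefore

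$$\Gamma\to\operatorname{Var}\big(\tfrac23\tilde X+2\rho\tilde Y\big)=\tfrac83,\qquad \Gamma_{\rm CFM}=\operatorname{Var}(\tilde X+\rho\tilde Y)=2.\qquad∎$$

### A.5 OPTIMALITY (THEOREM 3 AND COROLLARY 1)

Let $\mathcal F=\sigma(\mathcal B,Y_{1:n})$. List the elements of $\mathcal B$ in any order and form $K$ accordingly. Given $\mathcal F$, a matching $\pi$ has probability $\prod_iK_{i\pi(i)}/\operatorname{per}K$. Hence

$$T_i^*=\mathbb E[v(Y_i\mid X_i)\mid\mathcal F],\qquad G^*=\mathbb E[G_{\rm CFM}\mid\mathcal F].$$

Jensen's inequality shows that PermVM is convex-safe.

Now take any convex-safe rule and fix the multiset $\mathcal B$. Let $\mathbb E_{\mathcal B}$ be the average of $\mathbb E_x$ over its orderings. Under this law the triples $(X_i,Y_i,T_i)$ are exchangeable. Apply Lemma 1(c) with $b=\log(\beta+\eta)$ and let $\eta\downarrow0$. This gives

$$\mathbb E_{\mathcal B}\Big[W_J\prod_i\beta(Y_i)\Big]=0\qquad\text{for every bounded }\beta\ge0.$$

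Take disjoint Borel sets $A_1,\dots,A_n$, and put $\beta=\sum_ks_k\mathbf 1_{A_k}$ and $J=\mathbf 1_{A_1}e_\ell$. Extracting the coefficient of $s_1\cdots s_n$ and using exchangeability, we get

$$\mathbb E_{\mathcal B}\Big[\langle e_\ell,D_1\rangle\prod_i\mathbf 1_{A_i}(Y_i)\Big]=0.$$

Consider the finite signed measure $C\mapsto\mathbb E_{\mathcal B}[\langle e_\ell,D_1\rangle\mathbf 1_C(Y_{1:n})]$. It vanishes on every box with disjoint sides and on all sub-boxes, hence on every Borel subset of such a box. Countably many such boxes cover all tuples of distinct inputs. The measure is therefore zero.

This holds for every $\mathcal B$ and, by exchangeability, for every index. Thus, under any $q$,

$$\mathbb E[T_i\mid\mathcal F]=T_i^*. \tag{9}$$

It follows that $G^*=\mathbb E[G\mid\mathcal F]$, and Jensen's inequality proves optimality.

If the rule is itself optimal, then $\mathbb EG^2=\mathbb E(G^*)^2$ for all finitely supported $q$ and bounded $u,J$. This forces $G=G^*$. The argument before Lemma 1, applied to $T_i-T_i^*$, gives $T_i=T_i^*$.

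For the corollary, condition on the multisets and inputs of all batches. The iterate is then an affine function of the targets. By (9) and independence of batches, its conditional mean is the PermVM iterate. The population loss is nonnegative and convex in $\theta$, so conditional Jensen applies. ∎

### A.6 THE LARGE-BATCH LIMIT (THEOREM 4)

Let $\mu$ be the law of $Z=(X,Y)$, and write $S_f=\sum_if(Z_i)$.

**Part (a).** We may assume $G\in L^2$, so that $W_J\in L^2$. By Lemma 1, $W_J$ is orthogonal to $S_f$ when $f=a(X)+b(Y)$ with $a,b$ bounded. By density this holds for all $f\in\mathcal A$. Hence

$$\operatorname{Cov}(nG,S_{g_{\rm add}})=\operatorname{Cov}(S_g,S_{g_{\rm add}})=n\Gamma_{\rm add}.$$

The Cauchy–Schwarz inequality gives $\Gamma\ge\Gamma_{\rm add}$.

**Part (c): safety.** For $z=(x,y)$ and $z'=(x',y')$, put

$$A=p(y\mid x)p(y'\mid x'),\qquad B=p(y\mid x')p(y'\mid x),\qquad\kappa=\frac B{A+B}.$$

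The measure $\kappa\,d\mu\,d\mu$ has density $AB/(A+B)$ with respect to $q(dx)q(dx')\,dy\,dy'$. It is invariant under exchanging $x$ with $x'$, and under exchanging $z$ with $z'$. So the chain $Z^{(k)}=(X_{\pi_k(i)},Y_i)_{i\le n}$ is reversible and stationary, with law $\mu^{\otimes n}$.

Write $S_f^{(k)}$ for $S_f$ evaluated at $Z^{(k)}$. SwapVM has $nG=\frac1N\sum_{k<N}S_g^{(k)}$, and each summand has the law of $nG_{\rm CFM}$. Jensen's inequality gives convex safety.

**Part (c): convergence.** For centered $f$, define

$$\Lambda f=\frac1{N\sqrt n}\sum_{k<N}S_f^{(k)}.$$

Stationarity gives $\|\Lambda f\|_2\le\|f\|_2$. Swaps preserve the sums of additive functions, so by continuity $\Lambda f=n^{-1/2}S_f$ for centered $f\in\mathcal A$. We show that $\Lambda f\to0$ for $f\perp\mathcal A$.

For bounded $h$, set

$$\Delta h(z,z')=h(x,y)+h(x',y')-h(x',y)-h(x,y'),\qquad \mathcal Ch(z)=\int\kappa\,\Delta h\;\mu(dz').$$

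The two invariances give

$$\langle f,\mathcal Ch\rangle=\tfrac14\iint\kappa\,\Delta f\,\Delta h\;d\mu\,d\mu. \tag{10}$$

Taking $f=1$ shows that $\mathcal Ch$ is centered. The invariances and $\kappa\le1$ also show that the right side of (10) is a bounded bilinear form on $L^2(\mu)$.

*Step 1: the functions $\mathcal Ch$ approximate every element of $\mathcal A^\perp$.* Suppose $f\in L^2(\mu)$ is orthogonal to all of them. Letting $h\to f$ in (10) gives $\Delta f=0$ almost everywhere. Since $p(y\mid x)>0$, this holds for the product measure $q(dx)q(dx')\,dy\,dy'$.

By Fubini's theorem we can fix $(x',y')$ and write $f(x,y)=a(x)-b(y)$ almost everywhere, with $a,b$ measurable. Clip both functions to $[-c,c]$. The clipped difference lies in $\mathcal A$, is bounded in absolute value by $|f|$, and converges to $f$ as $c\to\infty$. Thus $f\in\mathcal A$, which proves the step.

*Step 2: $\Lambda\mathcal Ch\to0$.* Assume $\|h\|_\infty\le1$. The expected decrease of $S_h$ in one step is

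$$\binom n2^{-1}\sum_{i<j}(\kappa\Delta h)(Z_i,Z_j)=\frac2nS_{\mathcal Ch}+R.$$

Here $R$ is the average over pairs of $(\kappa\Delta h)(Z_i,Z_j)-\mathcal Ch(Z_i)-\mathcal Ch(Z_j)$. These terms have mean zero given either argument, so they are orthogonal. Each has $L^2$ norm at most $4$. Hence $\|R\|_2\le4\binom n2^{-1/2}$.

Summing over steps gives

$$\frac2n\sum_{k<N}S_{\mathcal Ch}^{(k)}=S_h^{(0)}-S_h^{(N)}+\mathcal M_N-\sum_{k<N}R^{(k)},$$

where $\mathcal M$ is a martingale whose increments have $L^2$ norm at most $4$. Also $\|S_h^{(0)}-S_h^{(N)}\|_2\le2\sqrt n$. Multiplying by $\sqrt n/(2N)$, we obtain

$$\|\Lambda\mathcal Ch\|_2\le\frac nN+2\sqrt{\frac nN}+\sqrt{\frac8{n-1}}\longrightarrow0.$$

Steps 1 and 2, with $\|\Lambda f\|_2\le\|f\|_2$, give $\Lambda(g-g_{\rm add})\to0$. Equivalently,

$$\sqrt n\,\Big\|G-\frac1nS_{g_{\rm add}}\Big\|_2\longrightarrow0. \tag{11}$$

Hence $\Gamma\to\Gamma_{\rm add}$.

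**Part (b).** The sum $S_{g_{\rm add}}$ is $\mathcal F$-measurable. Conditioning on $\mathcal F$ and using (9) shows that (11) also holds for $G^*$. Thus $\Gamma_n^*\to\Gamma_{\rm add}$.

For monotonicity we use the variance drop lemma of Artstein et al. (2004). It states that if $Z_1,\dots,Z_n$ are independent and $\varphi_j$ is a centered, square-integrable function of $(Z_i)_{i\ne j}$, then

$$\mathbb E\Big(\sum_j\varphi_j\Big)^2\le(n-1)\sum_j\mathbb E\varphi_j^2.$$

Put $f=g-\mathbb Eg$ and $\varphi_j=\mathbb E[\sum_{i\ne j}f(Z_i)\mid\mathcal F,X_j]$. By independence, $\varphi_j$ is the centered PermVM sum of the other $n-1$ pairs. So $\mathbb E\varphi_j^2=(n-1)\Gamma_{n-1}^*$. Moreover, $\mathbb E[\sum_j\varphi_j\mid\mathcal F]=(n-1)\,\mathbb E[S_f\mid\mathcal F]$. Jensen's inequality and the lemma give

$$(n-1)^2\,n\,\Gamma_n^*\le(n-1)^2\,n\,\Gamma_{n-1}^*.\qquad∎$$

### A.7 THE PRICE OF SAFETY (PROPOSITION 2)

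(a) At $u=v$ we have $\mathbb E[g\mid Y]=0$. Let $f=a(X)+b(Y)$, with $a$ centered. Then

$$\langle g,f\rangle^2=\langle\bar g,a\rangle^2\le\Gamma_{\rm data}\|a\|^2,\qquad \|f\|^2\ge\|a-\mathbb E[a\mid Y]\|^2\ge(1-\rho^2)\|a\|^2.$$

Combine these inequalities and let $f\to g_{\rm add}$.

(b) Each target equals $\mathbb E[v(Y_1\mid X_1)\mid\mathcal G]$, where $\mathcal G=\sigma(\mathcal B,Y_1)$ for StableVM and $\mathcal G=\mathcal F$ for PermVM. Orthogonality gives

$$\mathcal V_{\rm CFM}(t)-\mathcal V(t)=t^{-2}\,\mathbb E\|X_1-\mathbb E[X_1\mid\mathcal G]\|^2.$$

The I-MMSE identity of Guo et al. (2005) implies that a vector $\Xi$ uniform on $k$ distinct points satisfies

$$\int_0^\infty\mathbb E\big\|\Xi-\mathbb E[\Xi\mid\sqrt\gamma\,\Xi+\varepsilon]\big\|^2\,d\gamma=2\log k.$$

Condition on $\mathcal B$. For StableVM, take $\Xi=X_1$ and $k=n$. For PermVM, take $\Xi=X_{1:n}$ and $k=n!$, and divide by $n$ using exchangeability. Finally substitute $\gamma=(1-t)^2/t^2$, for which $|d\gamma|=2(1-t)t^{-3}\,dt$. ∎
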